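# A Sharp Error Estimate for the JKO Scheme of the Fisher Information on the Torus

Claude

*Autonomous unpublished manuscript*

The Derrida-Lebowitz-Speer-Spohn (DLSS) equation is the Wasserstein gradient flow of the Fisher information $F$, which is not displacement semiconvex. We prove that, on the flat torus of any dimension, its JKO scheme with constant step $\tau$ converges at an explicit rate for every initial probability density $\rho_0$. Uniformly in time, the Hellinger error is at most a dimensional constant times the $L^2$ modulus of continuity of $\sqrt{\rho_0}$ at scale $\tau^{1/4}$. In particular, it is at most $C\tau^{1/4}\sqrt{F(\rho_0)}$. Neither positivity nor smoothness of the solution is assumed. The resulting order $\tau^{\alpha/4}$ for $\sqrt{\rho_0}$ in bounded subsets of $H^\alpha$, $0<\alpha\le1$, is optimal.

Keywords: DLSS equation, JKO scheme, Fisher information, Hellinger distance, error estimate.

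2020 Mathematics Subject Classification: 49Q22, 35K35, 65M15.

## 1. Introduction

The quantum drift-diffusion, or DLSS, equation

$$\partial_t\sigma+\operatorname{div}\Big(\sigma\nabla\frac{\Delta\sqrt\sigma}{\sqrt\sigma}\Big)=0\tag{1}$$

was derived in [10] in a study of fluctuating interfaces. Positive classical solutions exist for short times [4], and non-negative weak solutions exist globally [13, 17, 18]. Gianazza, Savaré and Toscani [13] obtained theirs as limits, along subsequences of time steps $\tau\to0$, of the JKO scheme [15]

$$\rho_k=\operatorname*{argmin}_{\rho}\Big\{\frac1{2\tau}W_2^2(\rho,\rho_{k-1})+F(\rho)\Big\},\qquad F(\rho)=\int|\nabla\sqrt\rho|^2.\tag{2}$$

Carlier, Benamou and Matthes [6] showed that on the torus each step of (2) has a unique, positive and classical solution, and they built a numerical method on this step. Their analysis concerns a single step and does not say how far $\rho_k$ is from $\sigma(k\tau)$.

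We answer this question. Let $\|\cdot\|$ be the $L^2$ norm on the $d$-dimensional torus and let $\Omega(f,r):=\sup_{|y|\le r}\|f(\cdot+y)-f\|$. For every probability density $\rho_0$ and every $\tau>0$ we prove that

$$\sup_{k\ge0}\big\|\sqrt{\rho_k}-\sqrt{\sigma(k\tau)}\big\|\le C\,\Omega\big(\sqrt{\rho_0},\tau^{1/4}\big),\tag{3}$$

where $C$ depends only on $d$. Here $\sigma$ is the solution of (1) with datum $\rho_0$, in the one-sided sense recalled in Section 2. For data of finite energy, (3) gives

$$\sup_{k\ge0}\big\|\sqrt{\rho_k}-\sqrt{\sigma(k\tau)}\big\|\le C\,\tau^{1/4}\sqrt{F(\rho_0)}.\tag{4}$$

More generally, the order is $\tau^{\alpha/4}$ if $\sqrt{\rho_0}\in H^\alpha$ with $0<\alpha\le1$, and it cannot be improved on bounded subsets of $H^\alpha$. The datum may be unbounded and may vanish on open sets. The estimates concern the exact scheme (2), and do not cover the linearized, spatially discrete variant implemented in [6].

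The general error estimates for JKO schemes require convexity along generalized geodesics [2, Chapter 4], or an Osgood-type weakening of it [9]. The Fisher information is not displacement semiconvex, see [7, 22], and to our knowledge no rate for (2) has been published. For other discretizations of (1), there are convergence results without a rate, such as [22], and error estimates for smooth positive solutions [5].

Equation (1) does have a stability property: it contracts the Hellinger distance. Fischer [12] used the underlying monotonicity to prove uniqueness in a regularity class for $d\le3$. Recently Matthes, Savaré and Schlichting [23] showed, on convex domains of any dimension, that the equation for $\sqrt\sigma$ is governed by a maximal monotone operator in $L^2$. They characterized its trajectories as the supersolutions of constant norm, and we adopt the periodic version of this notion. Their theory gives convergence of the implicit Euler scheme for $\sqrt\sigma$, which is a different scheme from (2).

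The difficulty is that (2) is built on one distance, while stability holds in another. When one of the two solutions is constant, contractivity says that $\int\sqrt\sigma$ increases. Already this functional is outside the range of McCann's displacement convexity condition [24] if $d\ge3$.

Our proof follows the overlap $\int\sqrt{\rho_k}\,w$, where $w$ is a mollification of $\sqrt\sigma$ at a large multiple of the scale $\tau^{1/4}$. This is in the spirit of Kuznetsov's method for conservation laws [20]. The compatibility of mollification with the supersolution inequality comes from convexity, as in [23, Corollary 2.6]. The consistency error of (2) then carries the factor $w/\sqrt{\rho_k}$, which is unbounded near vacuum. Two ingredients deal with it. The first is a truncation of the square root which almost preserves the supersolution inequality. It replaces $\sqrt{\rho_k}$ in that factor by a local average. The second is a dissipation estimate for a Fisher information weighted by the new factor. It shows that the consistency error is dominated by the Hellinger dissipation, up to summable terms.

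Section 2 fixes the setting and contains three functional inequalities. Section 3 studies one JKO step. The error estimate is proved in Section 4, and its optimality in Section 5.

## 2. Setting and preliminaries

**Spaces and scaling.** We work on $\mathbb T=\mathbb R^d/(L\mathbb Z)^d$ with arbitrary $L>0$, and identify functions on $\mathbb T$ with periodic functions. Balls $\mathbb B_r(x)$ and convolutions are taken in $\mathbb R^d$, and $[f]_{x,r}$ is the mean of $f$ on $\mathbb B_r(x)$. The constants $C,c>0$ depend only on $d$, never on $L$. Any further dependence is shown by subscripts. The mass preserving dilation $x\mapsto ax$, $t\mapsto a^4t$, $\tau\mapsto a^4\tau$ leaves (1), (2) and (3) invariant.

**Kernels and weights.** Let $K$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\sqrt{1+|x|^2})$, and let $K_r=r^{-d}K(\cdot/r)$. Then $|\nabla K|\le K$ and $|D^jK|\le CK$ for $j\le4$.

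A *weight* is a positive Lipschitz function $\omega$ on $\mathbb T$ with $|\nabla\omega|\le\frac34\omega$. A function $a\ge0$ is *slowly varying* if $a(x)\le Ca(x')$ whenever $|x-x'|\le1$. For such functions $K*\omega\le C\omega$ and $a\le CK*a$. Hence, for $f\ge0$,

$$\int\omega\,K*f\le C\int\omega f,\qquad\int af\le C\int a\,K*f.\tag{5}$$

Minkowski's inequality gives, again for $f\ge0$,

$$\big\|\sqrt{K*f^2}-f\big\|^2\le\int K(y)\|f(\cdot-y)-f\|^2dy\le C\,\Omega(f,1)^2.\tag{6}$$

**Logarithmic derivatives.** For a positive function $f$ we set

$$b_f=\nabla\log f,\quad V_f=\frac{\Delta f}f,\quad B_f=|b_f|+|Db_f|^{1/2},\quad Af=\frac12\Big(\Delta^2f-\frac{(\Delta f)^2}f\Big).$$

Then $|V_f|\le CB_f^2$ and

$$V_f=\operatorname{div}b_f+|b_f|^2,\qquad\Delta b_f+2Db_f\,b_f=\nabla V_f,\qquad2fAf=\operatorname{div}(f^2\nabla V_f).\tag{7}$$

We fix $C_0=C_0(d)\ge1$ such that $B_f\le C_0$ whenever $f=\sqrt{K*v}$ or $f=K_4*v$, with $0\le v\in L^1(\mathbb T)$ non-zero.

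**Solutions.** A *supersolution* is a non-negative $s\in C([0,\infty);L^2(\mathbb T))$ such that, in distributions on $(0,\infty)\times\mathbb T$,

$$2\partial_ts+(\Delta-\beta)^2s\ge0\qquad\text{for every }\beta\in\mathbb R.\tag{8}$$

A *solution* of (1) is a curve $\sigma$ of probability densities such that $\sqrt\sigma$ is a supersolution. This is the one-sided formulation of [23], with $(\Delta s)^2/s$ written as a supremum of linear expressions.

For smooth positive $s$, the left-hand side of (8) equals $2(\partial_ts+As)+s(V_s-\beta)^2$, so (8) means $\partial_ts+As\ge0$. Since $\int sAs=0$, conservation of $\|s\|$ forces equality, which is (1). We shall see that every solution satisfies the usual weak form

$$\partial_t\sigma+\frac12\Delta^2\sigma=2\sum_{i,j}\partial_{ij}\big(\partial_i\sqrt\sigma\,\partial_j\sqrt\sigma\big)\quad\text{on }(0,\infty)\times\mathbb T.\tag{9}$$

**The JKO step.** We use the following result [6, Theorem 3.1]. For every probability measure $\bar\rho$ and every $\tau>0$, the functional $\frac1{2\tau}W_2^2(\cdot,\bar\rho)+F$ has a unique minimizer $\rho=u^2$. It is strictly positive, it belongs to $W^{3,p}$ for all finite $p$, and $\tau V_u$ is a Kantorovich potential between $\rho$ and $\bar\rho$.

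Write $V=V_u$. By [8, 25], $V$ is Lipschitz, $V-|x|^2/(2\tau)$ is concave on $\mathbb R^d$, and the optimal map is $T=\mathrm{id}+\xi$ with $\xi=-\tau\nabla V$. Thus

$$T_\#\rho=\bar\rho,\qquad W_2^2(\rho,\bar\rho)=\tau^2\int\rho|\nabla V|^2,\qquad V\circ T\le V-\frac\tau2|\nabla V|^2\ \text{ a.e.}\tag{10}$$

**Three functional inequalities.** The first shows what the dissipation of $F$ controls. Unweighted one-dimensional estimates of this type appear in [19].

**Lemma 2.1.** *Let $u>0$ belong to $W^{3,p}(\mathbb T)$ for all finite $p$, and let $\omega$ be a weight. Then*

$$\int\omega u^2B_u^6\le C\int\omega u^2\big(|\nabla V_u|^2+|b_\omega|^6\big).$$

*Proof.* Write $b=b_u$ and $\varrho=\omega u^2$, so that $\nabla\log\varrho=2b+b_\omega$. Let $\Sigma$ be the integral on the right. Let $I_0,I_1,I_2,I_3$ be the integrals against $\varrho$ of $|b|^6$, $|b|^2|Db|^2$, $|D^2b|^2$ and $|Db|^3$.

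By (7), $\operatorname{div}(u^2\nabla b_i)=u^2\partial_iV_u$. Testing with $\omega|b|^2b_i$ and discarding the non-negative term $2\int\varrho|Db\,b|^2$ gives

$$I_1\le I_0^{1/2}\Sigma^{1/2}+I_0^{1/3}I_1^{1/2}\Sigma^{1/6}.$$

From $\int\operatorname{div}(\varrho|b|^4b)=0$ we get $I_0\le CI_0^{1/2}I_1^{1/2}+I_0^{5/6}\Sigma^{1/6}$, so $I_0\le C(I_1+\Sigma)$. Together these yield $I_0+I_1\le C\Sigma$.

Next apply the identity $\int\varrho(|D^2f|^2-(\Delta f)^2)=\int\nabla\varrho\cdot(\Delta f\nabla f-D^2f\nabla f)$ to $f=b_i$. With (7), it gives

$$I_2\le C\int\varrho\big(|\nabla V_u|^2+(|b|+|b_\omega|)^2|Db|^2\big)\le C\big(\Sigma+\Sigma^{1/3}I_3^{2/3}\big).$$

Finally, integrate one factor $Db$ by parts:

$$I_3\le C\int\varrho|b||Db|\big(|D^2b|+(|b|+|b_\omega|)|Db|\big)\le C\big(\Sigma+\Sigma^{2/3}I_3^{1/3}\big).$$

Hence $I_3\le C\Sigma$. □

The second is an integral version of the pointwise gradient bounds for non-negative functions in [21]. Let

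$$N(t):=\min(t^3,t^{5/4}),\qquad t\ge0.$$

Note that $N(t)\le t^2$, $N(2t)\le8N(t)$, and $N(\delta t)\le\delta N(t)$ for $0\le\delta\le1$.

**Lemma 2.2.** *For every positive $P\in C^2(\mathbb T)$, one has $\int PN(|b_P|^2)\le C\int PN(|V_P|)$.*

*Proof.* Let $\mathsf M(x)=\sup_{r>0}[|\Delta P|]_{x,r}/[P]_{x,r}$. Fix $x$, and let $p(r)$ be the largest mean of $P$ over spheres with centre $x$ and radius at most $r$. The spherical mean has derivative $\frac rd[\Delta P]_{x,r}$, so $p(r)\le P(x)+\frac12r^2\mathsf M(x)p(r)$. Thus $p(r)\le2P(x)$ when $r^2\mathsf M(x)\le1$.

Integration by parts gives

$$|[\nabla P]_{x,r}|\le\frac drp(r),\qquad\frac d{dr}[\nabla P]_{x,r}=\frac1r[(\cdot-x)\Delta P]_{x,r}.$$

Hence $|\nabla P(x)|\le2P(x)(d/r+r\mathsf M(x))$ for these $r$, and so $|b_P|^2\le C\mathsf M$.

Now $\mathsf M$ is the centred maximal function of $|V_P|$ for the measure $P\,dx$. Besicovitch's covering theorem gives

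$$\int_{\{\mathsf M>t\}}P\le\frac Ct\int_{\{|V_P|>t/2\}}P|V_P|.$$

(To pass from $\mathbb R^d$ to $\mathbb T$, first bound the radii and average over many periods.) Multiply by $N'(t)$, integrate in $t$, and use $a\int_0^{2a}N'(t)t^{-1}dt\le CN(a)$. □

The third bounds the sets where a function is far from its local average.

**Lemma 2.3.** *Let $u\in C^1(\mathbb T)$ be positive, $U=\sqrt{K*u^2}$, $\omega$ a weight, and $I=\int\omega u^2|b_u|^6$. For all $M$ larger than a dimensional constant,*

$$\int_{\{u<U/2\}}\omega U^2\le CI,\qquad\int_{\{u>MU\}}\omega u^2\le CM^{-12/d}I.$$

*Proof.* Let $v=u^{1/3}$, so that $\int\omega|\nabla v|^6\le I$. For a probability kernel $k$, Minkowski's inequality and integration along segments give

$$\int\omega\big|v-(k*v^6)^{1/6}\big|^6\le\iint\omega(x)k(y)|v(x)-v(x-y)|^6\le I\int k(y)|y|^6e^{3|y|/4}dy.$$

The choice $k=K$ proves the first bound. For the second, take $k$ uniform on $\mathbb B_r(0)$ with $r=CM^{-2/d}\le1$, where $C$ is so large that $k*u^2\le M^2U^2/4$. □

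## 3. Estimates for one JKO step

In this section $\bar\rho=\bar u^2$ is any probability density and $\rho=u^2$ is the next iterate. We omit the subscript in $b_u,V_u,B_u$ and set

$$\ell=\tau^{1/4},\quad G=B+|\nabla V|^{1/3},\quad m=K*\rho,\quad\bar m=K*\bar\rho,\quad g=\Big(\frac{K*(\rho G^6)}m\Big)^{1/6}.$$

The function $g$ is slowly varying. Minimality, (10) and Lemma 2.1 with $\omega=1$ give

$$F(\rho)+c\tau\int\rho G^6\le F(\bar\rho).\tag{11}$$

We assume $\ell\le\ell_0$, where $\ell_0\le1/4$ is a dimensional constant that will be decreased finitely many times.

### 3.1. Size of the displacement

Mass typically moves a distance of at most order $\ell$. Larger displacements are measured by

$$\lambda:=\big(1+\ell^2(V-\min V)\big)^{1/2}.$$

**Lemma 3.1.** *There is $\lambda_0=\lambda_0(d)$ such that the following hold.*

*(i) Almost everywhere, $|\ell^2V-\lambda^2|\le C$, $|\nabla\lambda|\le1/\ell$, $|\xi|\le2\ell\lambda$ and $G\le C\lambda/\ell$. In particular, $\lambda\le3\lambda(x)$ on the segment $[x,T(x)]$.*

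*(ii) If $\omega>0$ is Lipschitz on $\mathbb T$ and $|\nabla\omega|\le\omega$, then*

$$\int_{\{\lambda>\lambda_0\}}\omega\rho e^{2\lambda}\le C\min\Big(\int\omega\rho,\ \ell^6\int\omega\rho G^6\Big).$$

*(iii) One has $g\le C/\ell$ and $\rho+|\nabla u|^2\le C_\ell m$. Moreover $m-\bar m=-\tau\operatorname{div}J$, where $|D^jJ|\le Cmg^3$ for $0\le j\le3$.*

*(iv) There is $H\ge0$ such that $|b\circ T-b|\le C|\xi|H^2$ a.e. on $\{\lambda\le\lambda_0\}$, and $\int\omega\rho H^6\le C\int\omega\rho G^6$ for every weight $\omega$.*

*Proof.* Since $\Delta u=Vu$, every Lipschitz $\zeta$ satisfies

$$\int|\nabla(\zeta u)|^2+\int V\zeta^2\rho=\int|\nabla\zeta|^2\rho.\tag{12}$$

This holds on $\mathbb T$, and also on $\mathbb R^d$ if $\zeta$ has compact support.

(i) We have $\min V\le0$ because $\int Vu=0$. At a minimum point $x_0$, semiconcavity gives $V\le\min V+|x-x_0|^2/(2\tau)$. Choosing $\zeta u$ in (12) to be a bump of width $\ell$ around $x_0$ yields $\min V\ge-C\ell^{-2}$. This is the first bound.

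The last inequality in (10) gives $|\nabla V|^2\le2\lambda^2\ell^{-6}$, and the bounds on $\nabla\lambda$ and $\xi$ follow. On the ball of radius $r=\ell/\lambda(x)$ around $x$, we now have $\lambda\le2\lambda(x)$ and $r^2|V|+r^3|\nabla V|\le C$. Harnack's inequality and the interior Schauder estimate [14] for $\Delta u=Vu$ give $r|\nabla u(x)|+r^2|D^2u(x)|\le Cu(x)$. This bounds $G$.

(ii) This is an Agmon estimate [1]. Choose $\lambda_0$ so that $\ell^2V\ge9$ on $\{\lambda>\lambda_0-1\}$, and let $E=\{\lambda_0-1<\lambda<\lambda_0\}$. The function $\zeta=\sqrt\omega\,e^\lambda\min(1,(\lambda-\lambda_0+1)_+)$ satisfies $\ell|\nabla\zeta|\le2\zeta+\sqrt\omega\,e^{\lambda_0}\mathbf 1_E$. Hence (12) gives $\int\zeta^2\rho\le C\int_E\omega\rho$. It remains to note that $1\le C\ell^6G^6$ on $E$.

(iii) Part (ii) applies to the periodization of $K(z-\cdot)$ for every $z$. It gives $K*(\rho e^{2\lambda})\le Cm$, hence $g\le C/\ell$. On the ball used in (i), $\rho$ is comparable to $\rho(x)$ and $\lambda\ge\lambda(x)-1$. Therefore $\rho+|\nabla u|^2\le C_\ell K*(\rho e^{2\lambda})\le C_\ell m$.

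By (10) we can take

$$J(z)=\int_{\mathbb R^d}\int_0^1K(z-x-\theta\xi(x))\,\nabla V(x)\rho(x)\,d\theta\,dx.$$

Then $|D^jJ|^2\le Cm\,K*(\rho|\nabla V|^2e^{2|\xi|})$. On $\{\lambda\le\lambda_0\}$ the exponential is bounded. Elsewhere $|\nabla V|^2e^{2|\xi|}\le C\ell^{-6}e^{2\lambda}$, and (ii) applies. Thus $|D^jJ|^2\le Cm^2g^6$.

(iv) Let $r_0=8\lambda_0\ell$, which we may assume is at most $1$. Let $\lambda(x)\le\lambda_0$ and $r=|\xi(x)|>0$, so that $4r\le r_0$. By (i), $|b|\le C/\ell$ on $\mathbb B_{r_0}(x)$.

The gradient of a concave function on $\mathbb B_{2r}(x)$ is bounded by $C/r$ times the mean of its modulus on $\mathbb B_{4r}(x)$ [11, Section 6.3]. Applied to $V-|\cdot-x|^2/(2\tau)$, this gives

$$r\sup_{\mathbb B_{2r}(x)}|\nabla V|\le C[|V|]_{x,4r}+Cr^2/\tau.$$

Each component of $b-[b]_{x,2r}$ solves $\Delta f+2b\cdot\nabla f=\partial_iV$, and $r|b|\le C$. The local maximum principle [14, Theorem 9.20] bounds $\sup_{\mathbb B_r(x)}|f|$ by $C[|f|]_{x,2r}+Cr^2\sup_{\mathbb B_{2r}(x)}|\nabla V|$. With Poincaré's inequality, we get

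$$|b(T(x))-b(x)|\le Cr\big([B^2]_{x,4r}+r^2/\tau\big).$$

Here $r^2/\tau\le\ell^4G(x)^6\le CG(x)^2$. We therefore set $H(x)^2=G(x)^2+\sup_{r\le r_0}[B^2]_{x,r}$ on $\{\lambda\le\lambda_0\}$, and $H=0$ elsewhere. Since $\omega\rho$ is comparable to a constant on each of these balls $\mathbb B_{r_0}(x)$, the integral bound follows from the $L^3$ maximal inequality for $(\omega\rho)^{1/3}B^2$. □

The next lemma handles the first step, where the datum may have infinite energy.

**Lemma 3.2.** *One has $F(\rho)+\|u-\bar u\|^2\le C_\ell\,\Omega(\bar u,1)^2$.*

*Proof.* Put $\mu=\Omega(\bar u,1)$. Let $k$ be a vector-valued kernel of mean zero with $|k(y)|\le(1+|y|)K(y)$, and let $k_r=r^{-d}k(\cdot/r)$ with $r\le1$. With $a=K_r*\bar u(x)$,

$$k_r*\bar\rho(x)=\int k_r(y)\,(\bar u(x-y)-a)(\bar u(x-y)+a)\,dy.$$

The Cauchy-Schwarz inequality and $\|\bar u(\cdot-y)-\bar u\|\le(1+|y|)\mu$ give

$$\int\frac{|k_r*\bar\rho|^2}{K_r*\bar\rho}\le C\mu^2.$$

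For $k=\nabla K$ and $r=1$, this says $F(\bar m)\le C\mu^2$. For $k=yK$ we have $\partial_rK_r+\operatorname{div}k_r=0$, so the Benamou-Brenier formula [3] gives $W_2^2(\bar\rho,\bar m)\le C\mu^2$. Using $\bar m$ as a competitor, we obtain $F(\rho)+W_2^2(\rho,\bar\rho)\le C_\ell\mu^2$.

By Lemmas 3.1(iii) and 2.1,

$$\|\sqrt m-\sqrt{\bar m}\|^2\le C\tau^2\int\rho G^6\le CW_2^2(\rho,\bar\rho).$$

We conclude by applying (6) to $u$ and $\bar u$. □

### 3.2. A truncated square root

We now prove an approximate form of (8) for one step. We shall use the following elementary bound. If $U,w>0$, $\omega\ge w/U$ and $r:=u/U<\varepsilon\le1$, then

$$wUr^a(1+B)^j\le C\varepsilon^{a-j/3}\,\omega(\rho B^6+U^2)\qquad\text{for }0\le j\le6,\ a\ge j/3.\tag{13}$$

Indeed, $(r^2(1+B)^6)^{j/6}\le C(1+r^2B^6)$.

**Proposition 3.3.** *For every $\varepsilon\in(0,1/4)$ there is a smooth function $\varphi$ on $[0,\infty)$ with*

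$$\varphi(r)=r\ \text{ for }r\ge\varepsilon,\qquad0\le r\varphi''(r)\le\varphi'(r)\le\min(1,C_\varepsilon r),\tag{14}$$

*and with the following property. Let $U,w$ be smooth and positive with $B_U,B_w\le C_0$, and let $\omega\ge w/U$ be a weight. Define*

$$\mathcal I(\zeta):=\frac12\int\rho\nabla V\cdot\nabla\Big(\frac\zeta u\,\varphi'\Big(\frac uU\Big)\Big).$$

*Then*

$$\int wU\Big(\varphi\Big(\frac uU\Big)-\varphi\Big(\frac{\bar u}U\Big)\Big)\ge\tau\mathcal I(w)-C_\varepsilon\ell^2\tau\int\omega\rho G^6,\tag{15}$$

$$\mathcal I(w)\ge\int uAw+\frac12\int_{\{u\ge\varepsilon U\}}uw(V-V_w)^2-C\varepsilon^{1/3}\int_{\{u<\varepsilon U\}}\omega(\rho B^6+U^2).\tag{16}$$

*Proof.* **Step 1. Construction of $\varphi$.** Let $\eta>0$ be a small dimensional constant, fixed in Step 3. We need a smooth $\kappa:\mathbb R\to[0,1]$, equal to $0$ on $[\log\varepsilon,\infty)$ and to $1$ near $-\infty$. With $\chi(y)=\exp(-\int_y^\infty\kappa)$, we require that each $y$ satisfy one of

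$$\text{(a)}\quad\kappa\le\tfrac12\ \text{ and }\ |\kappa'|\le\eta\kappa,\qquad\qquad\text{(b)}\quad\chi\,(\kappa+|\kappa'|)\le\varepsilon e^{y/3}.$$

Take a smooth cut-off $\Theta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set

$$\kappa_0(y)=\tfrac12\big(1+e^{\eta(y+n)}\big)^{-1},\qquad\kappa=\Theta(y-\log\varepsilon)\,\kappa_0+\Theta(y+n')(1-\kappa_0),$$

with $n'>1-\log\varepsilon$. For large $n$, (b) holds on $[\log\varepsilon-1,\log\varepsilon]$. Fix such an $n$. Since $\kappa_0\to\frac12>\frac13$ at $-\infty$, we have $\chi e^{-y/3}\to0$ there, uniformly in $n'$. So (b) holds on $(-\infty,-n']$ for large $n'$. At all other points (a) holds.

Define $\varphi$ by $\varphi'(r)=\chi(\log r)$ and $\varphi(\varepsilon)=\varepsilon$. Then (14) holds, and $\varphi'$ is linear near $0$.

**Step 2. Proof of (15).** By (14), the map $\rho\mapsto\varphi(\sqrt\rho/U)$ is concave. With $\psi=w\varphi'(u/U)/(2u)$, the left-hand side of (15) is therefore at least

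$$\int\psi(\rho-\bar\rho)=\int\rho(\psi-\psi\circ T).$$

Let $y=\log(u/U)$, so that $\psi=\frac w{2U}e^{-y}\chi(y)$. The function $e^{-y}\chi(y)$ and its first two derivatives are bounded by $C_\varepsilon$. Hence $|D^2\psi|\le C_\varepsilon\omega\lambda^2\ell^{-2}$, by Lemma 3.1(i).

The first order term in Taylor's formula is $\tau\mathcal I(w)$. The remainder is at most $C_\varepsilon\ell^{-2}\int\omega\rho|\xi|^2\lambda^2e^\lambda$. On $\{\lambda\le\lambda_0\}$ we use $|\xi|\le\tau G^3$. On the complement we use $|\xi|\le2\ell\lambda$ and Lemma 3.1(ii). Both parts are bounded by $C_\varepsilon\ell^6\int\omega\rho G^6$, which proves (15).

**Step 3. Proof of (16).** Evaluate $\kappa,\kappa',\chi$ at $y=\log(u/U)$. Put $z=w\chi$ and $P=uz$. Integration by parts gives

$$2\mathcal I(w)=\int PV(V-V_z),\qquad2\int uAw=\int uwV_w(V-V_w).\tag{17}$$

On $\{u\ge\varepsilon U\}$ the difference of the two integrands is $uw(V-V_w)^2$. On $\{u<\varepsilon U\}$ the second integrand has modulus at most $Cuw(1+B)^2$, which is admissible by (13). We modify the first one there by a divergence, as in the method of [16].

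Let

$$X=V+\kappa|b|^2=\operatorname{div}b+(1+\kappa)|b|^2,\qquad\mathrm{err}=|\kappa'|(1+B)^4+\kappa B^3+B^2.$$

Since $b_z=b_w+\kappa(b-b_U)$, the first identity in (7) yields

$$V(V-V_z)=(1-\kappa)VX+O(\mathrm{err}).$$

Write $\operatorname{div}_\kappa Z=\operatorname{div}Z+(1+\kappa)b\cdot Z$. By (7),

$$\begin{aligned}
\operatorname{div}_\kappa(Vb)&=b\cdot\nabla V+VX,\\
\operatorname{div}_\kappa(Db\,b)&=b\cdot\nabla V+|Db|^2-(1-\kappa)\,b\cdot Db\,b,\\
\operatorname{div}_\kappa(|b|^2b)&=|b|^2X+2\,b\cdot Db\,b.
\end{aligned}$$

Choose $Z=Vb-Db\,b-\frac{1-\kappa}2|b|^2b$ and $\vartheta=\frac{2\kappa(1-\kappa)}{1+\kappa}$. As $b_P=(1+\kappa)b+O(1)$, we obtain

$$P^{-1}\operatorname{div}(\vartheta PZ)=\vartheta\Big(VX-|Db|^2-\frac{1-\kappa}2|b|^2X\Big)+O(\mathrm{err}).$$

This divergence has zero integral and vanishes a.e. on $\{u\ge\varepsilon U\}$. Subtracting it turns the first integrand of (17), on $\{u<\varepsilon U\}$, into

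$$P\big(\mathcal Q+O(\mathrm{err})\big),\qquad\mathcal Q=\frac{(1-\kappa)^2}{1+\kappa}X^2+\vartheta|Db|^2\ge0.$$

In case (a), $\mathcal Q\ge c\kappa B^4$, because $|b|^2\le|X|+\sqrt d\,|Db|$. We fix $\eta$ so small that this implies $\mathcal Q+O(\mathrm{err})\ge-C(1+B)^2$. In case (b), $\chi\,\mathrm{err}\le\varepsilon r^{1/3}(1+B)^4+B^2$ with $r=u/U$. In both cases the integrand is at least

$$-CwU\big(r(1+B)^2+\varepsilon r^{4/3}(1+B)^4\big),$$

and (13) completes the proof. □

## 4. The error estimate

This section is devoted to the main result.

**Theorem 4.1.** *Let $d\ge1$. For every probability density $\sigma_0$ on $\mathbb T$, equation (1) has exactly one solution $\sigma$, in the sense of Section 2, with $\sigma(0)=\sigma_0$. It satisfies (9) and $F(\sigma(t))\le F(\sigma_0)$. For every probability density $\rho_0$ and every $\tau>0$, the iterates (2) satisfy*

$$\sup_{k\ge0}\big\|\sqrt{\rho_k}-\sqrt{\sigma(k\tau)}\big\|\le C\Big(\Omega\big(\sqrt{\rho_0},\tau^{1/4}\big)+\big\|\sqrt{\rho_0}-\sqrt{\sigma_0}\big\|\Big),\tag{18}$$

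*where $C$ depends only on $d$.*

Well-posedness is the periodic counterpart of results in [23]. We include it because it follows quickly from the proof of (18). By scaling, it suffices to prove (18) for one value of $\tau$, depending on $d$, on tori of all sizes. We write $t_k=k\tau$, $I_k=[t_{k-1},t_k]$ and $u_k=\sqrt{\rho_k}$.

### 4.1. Regularization of a solution

**Lemma 4.2.** *Let $\sigma=s^2$ be a solution, let $\mu\ge\Omega(s(0),1)$, and let $\tau\le1$. There is a positive function $w$, smooth in $x$ and $C^1$ in $t\ge0$, with the following properties.*

*(i) $|b_w|\le\frac14$, $B_w\le C_0$ and $|\partial_tw|\le Cw$.*

*(ii) The residual $R:=\partial_tw+Aw$ is non-negative, and*

$$w^2|\nabla V_w|^2+|Aw|^2\le CwR,\qquad\int_0^\infty\!\!\int wR\le C\mu^2.$$

*(iii) $0\le1-\|w(t)\|^2\le C\mu^2$, and $\|w(t)-s(t')\|\le C\mu$ whenever $|t-t'|\le1$.*

*(iv) There are slowly varying functions $h_k$ on $\mathbb T$ such that $B_w\le h_k$ and $|\partial_tw|+|\nabla\partial_tw|\le wh_k^3$ on $I_k\times\mathbb T$, and*

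$$\sum_{k\ge1}\int_{I_k}\!\int w^2h_k^6\le C\mu^2.$$

*Proof.* For $\delta>0$ let $\mathcal K_\delta f(t)=\int_0^\infty e^{-r}K_4*f(t+\delta r)\,dr$. We shall take $w_1=\mathcal K_1s$ and $w=\mathcal K_1w_1$.

**Step 1. The residual.** Let $f$ be a supersolution with $0<\|f(t)\|\le1$. Put $v=\mathcal K_\delta f$ and $R_v=\partial_tv+Av$. Condition (8) is linear and translation invariant. So at each time

$$Q_\beta:=2\partial_tv+(\Delta-\beta)^2v=2R_v+v(V_v-\beta)^2$$

is the convolution of $K_4$ with a non-negative measure. Hence $v$ is a supersolution, $R_v\ge0$, and $|D^jQ_\beta|\le CQ_\beta$ for $j=1,2$.

For $a>0$ we have $Q_{\beta-a}-Q_{\beta+a}=4a(\Delta-\beta)v$. At a point where $V_v=\beta$, this gives $|D^j(\Delta-\beta)v|\le C(R_v/a+av)$. At the same point, $\nabla(\Delta-\beta)v=v\nabla V_v$ and $\Delta(\Delta-\beta)v=2Av$. Optimizing in $a$, and recalling that $\int vAv=0$, we find

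$$v^2|\nabla V_v|^2+|Av|^2\le CvR_v,\qquad\frac d{dt}\|v\|^2=2\int vR_v.\tag{19}$$

In particular $\|v\|$ is non-decreasing, and $\int_0^\infty\!\int vR_v\le1-\|v(0)\|^2$.

Since $R_v\ge0$, the function $z(r)=\|v(t+r)-v(t)\|$ satisfies $\frac12(z^2)'\le\int vR_v+\|Av\|z$, with $v$ and $R_v$ evaluated at $t+r$. Therefore

$$\|v(t+r)-v(t)\|^2\le C(1+r)\big(1-\|v(0)\|^2\big).\tag{20}$$

If $\delta=1$, then $-Cv\le-Av\le\partial_tv=v-K_4*f\le v$. This proves (i). It also gives $R_v\le Cv$, hence $|\partial_tv|^2\le CvR_v$.

**Step 2. Translations of $s$.** The Fourier transform of $K_4$ takes values in $[-1+c,1]$. By Parseval's identity, $1-\|K_4*s(t)\|^2$ is comparable to $\int K_4(y)\|s(t,\cdot-y)-s(t)\|^2dy$. At $t=0$ it is thus at most $C\mu^2$. Applying Step 1 to $f=s$ and letting $\delta\to0$, we obtain, for all $t,r\ge0$,

$$\int K_4(y)\|s(t,\cdot-y)-s(t)\|^2dy\le C\mu^2,\qquad\|s(t+r)-s(t)\|^2\le C(1+r)\mu^2.$$

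For $v=w_1$ or $v=w$, the function $v(t)$ is an average of unit vectors $s(t+r,\cdot-y)$. Their mean square distance from $s(t)$ equals $\|v(t)-s(t)\|^2+1-\|v(t)\|^2$. By the last display it is at most $C\mu^2$. This proves (iii) and, with (19), also (ii). The same bounds hold for $w_1$.

**Step 3. The majorants.** Let $f=w_1B_{w_1}^3+|\partial_tw_1|$. By Lemma 2.1 and the previous steps, $\int_0^\infty\|f\|^2dt\le C\mu^2$. Hölder's inequality gives

$$|\nabla w|\le w^{2/3}(\mathcal K_1f)^{1/3},\quad|D^2w|\le Cw^{1/3}(\mathcal K_1f)^{2/3},\quad|\partial_tw|+|\nabla\partial_tw|\le2\mathcal K_1f.$$

For $t\in I_k$ we have $\mathcal K_1f(t)\le e\,\mathcal K_1f(t_{k-1})$, and $w(t)$ is comparable to $w(t_{k-1})$. So we can take $h_k=C(\mathcal K_1f/w)^{1/3}$ at time $t_{k-1}$, which is slowly varying. Finally,

$$\sum_k\tau\|\mathcal K_1f(t_{k-1})\|^2\le\sum_k\tau\int_{t_{k-1}}^\infty e^{t_{k-1}-t}\|f(t)\|^2dt\le C\mu^2.\qquad\square$$

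### 4.2. Two weighted estimates

Keep $w$ from Lemma 4.2 and $\varphi$ from Proposition 3.3, and let $\ell\le\ell_0$. Let $m(t)$ be the piecewise affine function with $m(t_k)=K*\rho_k$, and set

$$U=\sqrt m,\qquad\omega=\sqrt{1+\frac{w^2}m},\qquad q=\frac{w^2}{m+w^2}.$$

Then

$$b_\omega=q(b_w-b_U),\qquad\nabla q=2q(1-q)(b_w-b_U).$$

Since $|b_U|\le\frac12$, each $\omega(t)$ is a weight. We follow the truncated overlap and the weighted Fisher information,

$$\mathcal M_k=\int wU\varphi(u_k/U)\Big|_{t=t_k},\qquad\mathcal E_k=\int\omega(t_k)|\nabla u_k|^2.$$

Fix $k\ge2$, and use the notation of Section 3 for the step from $\bar\rho=\rho_{k-1}$ to $\rho=\rho_k$. With $\bar U=U(t_{k-1})$, define

$$Y_k=\int\omega(t_{k-1})\rho G^6,\qquad S_k=\int\omega(t_{k-1})\rho N(|b|^2),$$

$$\mathcal D_k=\int_{I_k}\!\int_{\{u\ge\varepsilon\bar U\}}uw(V-V_w)^2,\qquad\mathcal B_k=\int_{I_k}\!\int\big(\rho G^6+w^2h_k^6+wR\big).$$

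Here $\mathcal D_k$ is the Hellinger dissipation. The terms $\mathcal B_k$ are summable by (11) and Lemma 4.2:

$$\sum_{k\ge2}\mathcal B_k\le C\big(F(\rho_1)+\mu^2\big).\tag{21}$$

On $I_k$ we have $\partial_tm=-\operatorname{div}J$ and $\tau g^3\le C\ell$. For small $\ell_0$, each of $m,w,\omega,q$ therefore changes by at most a factor $2$ during $I_k$. In estimates up to constants we do not specify the time at which they are evaluated. As $\varepsilon<1/4$, Lemma 2.3 gives, for $t\in I_k$,

$$\int_{\{u<\varepsilon U(t)\}}\omega m\le CY_k,\qquad\int_{\{u<\varepsilon U(t)\}}m\le C\mathcal B_k/\tau.\tag{22}$$

Also $\int\omega mg^6\le CY_k$, by (5).

**Lemma 4.3.** *For $k\ge2$,*

$$\mathcal M_k-\mathcal M_{k-1}\ge\tfrac12\mathcal D_k-(C\varepsilon^{1/3}+C_\varepsilon\ell^2)\tau Y_k-C_{\varepsilon,\ell}\mathcal B_k.$$

*Proof.* We first replace $\bar u$ by $u$ at time $t_{k-1}$, and then let $t$ run through $I_k$ with $u$ fixed.

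For the first increment use (15), with $\bar U$ in the definition of $\mathcal I$. By (14) and Lemma 3.1(iii), $\varphi'(u/\bar U)|b|\le C_\varepsilon|\nabla u|/\bar U\le C_{\varepsilon,\ell}$. Hence

$$|\mathcal I(\zeta)|\le C_{\varepsilon,\ell}\|u\nabla V\|\,\|\zeta\|_{H^1}.$$

Taking $\zeta=w(t)-w(t_{k-1})$ and using Lemma 4.2(iv), we may replace $\tau\mathcal I(w(t_{k-1}))$ by $\int_{I_k}\mathcal I(w(t))dt$ at a cost $C_{\varepsilon,\ell}\mathcal B_k$. Now apply (16) with the weight $2\omega(t_{k-1})$, and use (22). The first increment is at least

$$\int_{I_k}\!\int uAw+\tfrac12\mathcal D_k-(C\varepsilon^{1/3}+C_\varepsilon\ell^2)\tau Y_k-C_{\varepsilon,\ell}\mathcal B_k.$$

For the second increment let $\Phi=U\varphi(u/U)$. By (14), both $\varphi-r$ and $\varphi-r\varphi'$ lie between $0$ and $\varepsilon\mathbf 1_{\{r<\varepsilon\}}$. Since $\partial_tw\ge-Aw$, Lemma 4.2(ii) and (22) give

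$$\int_{I_k}\!\int\Phi\,\partial_tw\ge-\int_{I_k}\!\int uAw-\int_{I_k}\|Aw\|\,\|\Phi-u\|\ge-\int_{I_k}\!\int uAw-C\mathcal B_k.$$

Finally $|\partial_tU|\le CUg^3$ and $wU\le\omega m$, so

$$\int w|\partial_t\Phi|\le C\varepsilon\int_{\{u<\varepsilon U\}}\omega m(1+g^6)\le C\varepsilon Y_k.$$

Adding these estimates proves the lemma. □

The loss in Lemma 4.3 is a small multiple of $\tau Y_k$. It cannot be summed by (11), because $\omega$ is not uniformly bounded. The next lemma controls it by $\mathcal D_k$.

**Lemma 4.4.** *There are dimensional constants $c_1,C_1,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\ell\le\ell_0$ and $k\ge2$,*

$$\mathcal E_k-\mathcal E_{k-1}+c_1\tau Y_k\le C_1\mathcal D_k+C_\ell\mathcal B_k.$$

*Proof.* **Step 1. Derivatives of the weight.** Introduce the slowly varying functions

$$\gamma=\min\Big(1,\frac{K*(\rho|b|)}{K*\rho}\Big),\qquad\tilde h=q^{1/2}h_k,\qquad\Gamma_0=\gamma+\ell^2g+\tilde h.$$

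We have $\gamma\le g$, $|\nabla K*\rho|\le2\gamma\,K*\rho$ and $|D^2K*\rho|\le Cg^2K*\rho$. Moreover $\tau g^3\le C\min(\ell^2g,g^2)$. By Lemma 3.1(iii), it follows that $|b_U|\le C(\gamma+\ell^2g)$ and $B_U\le Cg$ throughout $I_k$. Consequently

$$|b_U|+|b_\omega|+|\nabla q|\le C\Gamma_0,\qquad|D^2\omega|\le C\omega\min\big(1,(g+\tilde h)^2\big).\tag{23}$$

Put $\Gamma=\Gamma_0+\min(1,|b|)$ and $\Lambda=G+g+\tilde h+H$. We claim that

$$\begin{gathered}
\int\rho\Lambda^6\le C\frac{\mathcal B_k}\tau,\qquad\int\omega\rho\Lambda^6\le CY_k+C\frac{\mathcal B_k}\tau,\\
\int\omega\rho\Gamma^6\le CS_k+C\ell^{12}Y_k+C\frac{\mathcal B_k}\tau.
\end{gathered}\tag{24}$$

The terms with $H$ are covered by Lemma 3.1(iv). In front of a slowly varying function, (5) allows us to replace $\rho$ by $m$. The terms with $g$ then follow from the first inequality in (5). Those with $\tilde h$ follow from $\omega mq=w^2/\omega\le w^2$. For $\gamma$, apply Jensen's inequality to the convex function equal to $t^6$ on $[0,1]$ and to $6t-5$ beyond. This gives $m\gamma^6\le CK*(\rho N(|b|^2))$, and (24) follows.

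**Step 2. The JKO step with frozen weight.** Let $\omega=\omega(t_{k-1})$. We have $|\nabla\bar u|^2\ge b\cdot\nabla\bar\rho-|b|^2\bar\rho$, with equality if $\bar u$ is replaced by $u$. This is the dual representation of $F$ used in [6]. Multiplying by $\omega$ and integrating by parts,

$$\int\omega\big(|\nabla u|^2-|\nabla\bar u|^2\big)\le\int\rho(\Psi\circ T-\Psi),\qquad\Psi=\omega V+\nabla\omega\cdot b.$$

By (10),

$$\begin{aligned}
\Psi\circ T-\Psi\le{}&-\frac\tau2(\omega\circ T)|\nabla V|^2+(\omega\circ T-\omega)V\\
&+\big((\nabla\omega)\circ T-\nabla\omega\big)\cdot b+\big((\nabla\omega)\circ T\big)\cdot(b\circ T-b).
\end{aligned}$$

On $\{\lambda\le\lambda_0\}$ we have $|\xi|\le\min(\frac14,\tau G^3)$ and $\omega\circ T\ge\omega/2$. By (23) and Lemma 3.1(iv), each of the last three terms is at most $C\tau\omega\Gamma\Lambda^5$. For the middle one, use $|D^2\omega|\le C\omega(g+\tilde h)^2$ where $|b|\le1$, and $|D^2\omega|\le C\omega$ where $|b|>1$.

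On $\{\lambda>\lambda_0\}$ we have $|\omega\circ T-\omega|\le2\ell\lambda e^\lambda\omega$. By Lemma 3.1(i), the right-hand side is at most $-\frac\tau2\omega|\nabla V|^2+C\ell^{-1}\omega e^{2\lambda}$. Using Lemma 3.1(ii), we arrive at

$$\int\omega\big(|\nabla u|^2-|\nabla\bar u|^2\big)\le-\frac\tau4\int\omega\rho|\nabla V|^2+C\ell\tau Y_k+C\tau\int\omega\rho\Gamma\Lambda^5.\tag{25}$$

**Step 3. The motion of the weight.** On $I_k$, by (7),

$$\partial_t\omega=\frac{2wR-\operatorname{div}(w^2\nabla V_w)}{2m\omega}+\frac{\omega q}{2m}\operatorname{div}J.$$

We multiply by $|\nabla u|^2$ and integrate. In the first term, integrate the divergence by parts and use $w/\omega\le U$ and $u+|\nabla u|\le C_\ell U$. The result is at most

$$C_\ell\int\big(wR+w|\nabla V_w|\,u\Lambda^3\big).$$

By Lemma 4.2(ii) and (24), its integral over $I_k$ is at most $C_\ell\mathcal B_k$.

In the second term write $|\nabla u|^2=f_1+f_2$, where $f_1=\rho|b|^2/(1+|b|^2)$. Then

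$$f_1\le\rho B^2,\qquad|\nabla f_1|+f_2\le C\rho B^2\min(1,|b|).$$

Integrate by parts only in the term with $f_1$. Since $|J|+|\operatorname{div}J|\le Cmg^3$ and $|\nabla(\omega q/m)|\le C\Gamma_0\omega/m$, the result is at most $C\int\omega\rho\Gamma\Lambda^5$.

We add these bounds to (25). Lemma 2.1 and (23) give $Y_k\le C\int\omega\rho(|\nabla V|^2+\Gamma^6)$. By Young's inequality and (24), for small $\ell_0$,

$$\mathcal E_k-\mathcal E_{k-1}+2c_1\tau Y_k\le C\tau S_k+C_\ell\mathcal B_k.\tag{26}$$

**Step 4. The lower order term.** We show that for every $\theta\in(0,1)$,

$$\tau S_k\le(\theta+C_\theta\varepsilon^{1/6})\tau Y_k+C_\theta(\mathcal D_k+\mathcal B_k).\tag{27}$$

Choosing first $\theta$ and then $\varepsilon_0$ small, the lemma follows from (26) and (27).

Fix $t\in I_k$, and set $P=u(u+w)$ and $\nu=w/(u+w)$. We have $N(|b|^2)\le\frac\theta2|b|^6+C_\theta$. By Lemma 2.3, there is $M=M(d,\theta)\ge1$ such that the set $\{u>MU(t_k)\}$ contributes at most $\theta Y_k$ to $S_k$. On its complement, $\omega\rho\le CMP$. Hence

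$$S_k\le\theta Y_k+C_\theta\int PN(|b|^2).$$

A direct computation gives

$$\begin{aligned}
b_P&=(2-\nu)b+\nu b_w,\\
V_P&=2(1-\nu)(V+|b|^2)+\nu(V-V_w)+2\nu(V_w+b\cdot b_w).
\end{aligned}$$

So $|b|\le|b_P|+\nu h_k$ and, for $0<\delta<1$,

$$|V_P|\le C(1-\nu)B^2+\nu|V-V_w|+\delta|b|^2+C\delta^{-1}\nu h_k^2.$$

Apply Lemma 2.2, and fix $\delta=\delta(d)$ so small that the term $\delta|b|^2$ is absorbed. Since $(1-\nu)P=\rho$, $\nu P=uw$ and $\nu^2P\le w^2$, we get

$$\int PN(|b|^2)\le C\int\big(\rho B^6+w^2h_k^6\big)+C\int uw\,N(|V-V_w|).$$

On $\{u\ge\varepsilon\bar U\}$ the last integrand is at most $uw(V-V_w)^2$. On the complement it is at most $Cuw(1+B)^{5/2}$, whose integral is at most $C\varepsilon^{1/6}Y_k$ by (13) and (22). Integrating over $I_k$ proves (27). □

### 4.3. Proof of Theorem 4.1

**Step 1. The estimate for an arbitrary solution.** Let $\sigma=s^2$ be a solution, and put

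$$\mu=\Omega(u_0,1)+2\|u_0-s(0)\|\ge\Omega(s(0),1).$$

Choose first $\varepsilon\le\varepsilon_0$ and then $\ell\le\ell_0$ so that the coefficient $C\varepsilon^{1/3}+C_\varepsilon\ell^2$ in Lemma 4.3 is at most $c_1/(2C_1)$. Both now depend only on $d$, and so do all constants in this step. Lemmas 4.3 and 4.4 give

$$\mathcal M_k-\frac{\mathcal E_k}{2C_1}\ge\mathcal M_{k-1}-\frac{\mathcal E_{k-1}}{2C_1}-C\mathcal B_k,\qquad k\ge2.\tag{28}$$

By Lemmas 3.2 and 4.2(iii), $F(\rho_1)\le C\mu^2$ and $\|u_1-w(t_1)\|\le C\mu$. By (6) and (11), $\|u_k-U(t_k)\|\le C\mu$ for all $k\ge1$. At time $t_1$ we therefore have

$$\mathcal M_1\ge\int u_1w=\tfrac12\big(1+\|w\|^2-\|u_1-w\|^2\big)\ge1-C\mu^2.$$

Since $\omega\le2+|w-U|/U$ and $|\nabla u_1|\le CU$, we also have

$$\mathcal E_1\le2F(\rho_1)+C\|w-U\|\sqrt{F(\rho_1)}\le C\mu^2.$$

Summing (28) and using (21), we obtain $\mathcal M_k\ge1-C\mu^2$ for all $k\ge1$.

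At time $t_k$, the function $\Phi=U\varphi(u_k/U)$ differs from $u_k$ only on $\{u_k<\varepsilon U\}$. There $u_k\le\Phi\le\varepsilon U\le U-u_k$. Thus $\|\Phi-u_k\|\le C\mu$ and $\|\Phi\|^2\le1+C\mu^2$, so

$$\|\Phi-w\|^2=\|\Phi\|^2+\|w\|^2-2\mathcal M_k\le C\mu^2.$$

Lemma 4.2(iii) now gives $\|u_k-s(t_k)\|\le C\mu$. Since $\Omega(u_0,1)\le(1+1/\ell)\Omega(u_0,\ell)$, this is (18) for the chosen $\tau$. By scaling, (18) holds for every $\tau$.

Apply (18) to two solutions $\sigma,\sigma'$, with $\rho_0=\sigma(0)$, and let $\tau\to0$. We find

$$\sup_{t\ge0}\big\|\sqrt{\sigma(t)}-\sqrt{\sigma'(t)}\big\|\le C\big\|\sqrt{\sigma(0)}-\sqrt{\sigma'(0)}\big\|.\tag{29}$$

In particular, solutions are unique.

**Step 2. Existence.** Let $\rho_0=\sigma_0$, and suppose first that $F(\rho_0)<\infty$. The iterates satisfy $W_2^2(\rho_j,\rho_n)\le2F(\rho_0)|t_n-t_j|$. They lie in $\{F\le F(\rho_0)\}$, which is compact for the Hellinger distance, so the Hellinger and Wasserstein topologies agree on it. By the Arzelà-Ascoli argument, the piecewise constant interpolants of $u_k$ converge in $L^2$, locally uniformly in time, along a sequence $\tau\to0$. The limit $s$ is continuous in $L^2$, non-negative and of norm one.

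Fix $\beta\in\mathbb R$ and a smooth positive function $w$ of $x$ alone. After dilating the torus and multiplying $w$ by a constant, we may assume $B_w\le1$ and $w\le1$. Apply Proposition 3.3 with $U=\omega=1$. In (16), insert

$$(V-V_w)^2\ge2(\beta-V_w)(V-V_w)-(\beta-V_w)^2,$$

and extend the integral of the right-hand side to all of $\mathbb T$ by means of (13). Summing over the steps and using (11), we get

$$\begin{aligned}
\int w\big(\varphi(u_n)-\varphi(u_j)\big)&+\frac\tau2\sum_{k=j+1}^n\int u_k(\Delta-\beta)^2w\\
&\ge-C_\beta\varepsilon^{1/3}\big(F(\rho_0)+t_n|\mathbb T|\big)-C_\varepsilon\ell^2F(\rho_0).
\end{aligned}$$

Let $\tau\to0$ and then $\varepsilon\to0$. Since $|\varphi(r)-r|\le\varepsilon$, the function

$$t\mapsto2\int s(t)w+\int_0^t\!\int s(\Delta-\beta)^2w$$

is non-decreasing. This is (8), so $s^2$ is a solution.

For a general datum, approximate $\sqrt{\sigma_0}$ in $L^2$ by non-negative $H^1$ functions of norm one. By (29), the corresponding solutions converge uniformly in time, and (8) passes to the limit.

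**Step 3. The weak form.** By (18), the whole family of interpolants with $\rho_0=\sigma_0$ converges to $s$, locally uniformly in time. Lower semicontinuity gives $F(\sigma(t))\le F(\sigma_0)$.

For smooth $\zeta$, (10) and Taylor's formula give

$$\int(\rho_k-\rho_{k-1})\zeta=\tau\int\Big(2\nabla u_k\cdot D^2\zeta\,\nabla u_k-\frac12\rho_k\Delta^2\zeta\Big)+O\big(\|D^2\zeta\|_\infty W_2^2(\rho_k,\rho_{k-1})\big).\tag{30}$$

Here we used $\rho\nabla V=\operatorname{div}(\frac12D^2\rho-2\nabla u\otimes\nabla u)$.

For small $\tau$, Lemma 3.1 gives $F(\rho_1)\le C\tau^{-1/2}$. By (11) and Jensen's inequality, $F(\rho_k)+c\tau F(\rho_k)^3\le F(\rho_{k-1})$. Induction yields $F(\rho_k)\le Ct_k^{-1/2}$.

On any compact time interval in $(0,\infty)$, the remainders in (30) thus sum to $O(\tau)$. On such an interval the interpolants are bounded in $L^2(H^2)$, by (11) and $\|D^2u\|^2\le C(\int\rho G^6)^{2/3}$. Hence they converge strongly in $L^2(H^1)$, and (30) yields (9). □

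## 5. Optimality of the rate

For $0<\alpha\le1$ one has $\Omega(f,r)\le Cr^\alpha\|f\|_{H^\alpha}$, and also $\Omega(f,r)\le r\|\nabla f\|$. So Theorem 4.1 gives (3), (4) and the order $\tau^{\alpha/4}$ for $\sqrt{\rho_0}\in H^\alpha$. These bounds are attained, up to constants, after a single step.

**Proposition 5.1.** *Let $L=1$. There are $a_0,c>0$ with the following property. For $0<\tau\le1$ and $0<a\le a_0$, let*

$$\rho_0=\sigma_0=1+a\cos(2\pi nx_1),\qquad n=\lceil\tau^{-1/4}\rceil.$$

*Then*

$$\big\|\sqrt{\rho_1}-\sqrt{\sigma(\tau)}\big\|\ge ca,\qquad\Omega\big(\sqrt{\rho_0},\tau^{1/4}\big)\le\tau^{1/4}\sqrt{F(\rho_0)}\le Ca.$$

*In particular, for $0<\alpha\le1$, the error is not $o(\tau^{\alpha/4})$ uniformly for $\sqrt{\rho_0}$ in bounded subsets of $H^\alpha$.*

*Proof.* For $a_0\le1/2$ we have $F(\rho_0)\le Ca^2n^2$, which gives the upper bound. Let $\zeta=\cos(2\pi nx_1)$ and $p=\frac\tau2(2\pi n)^4\in[8\pi^4,128\pi^4]$. Then $\int\rho_0\zeta=a/2$ and $\tau\|D^2\zeta\|_\infty F(\rho_0)\le Ca^2$.

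Test (9) with $\zeta$ and use $F(\sigma(t))\le F(\rho_0)$. Integrating the resulting differential equation gives

$$\int\sigma(\tau)\zeta=\frac a2e^{-p}+O(a^2).$$

For the scheme, use (30) together with $F(\rho_1)\le F(\rho_0)$ and $W_2^2(\rho_1,\rho_0)\le2\tau F(\rho_0)$. This gives

$$\int\rho_1\zeta=\frac a{2(1+p)}+O(a^2).$$

The difference $(1+p)^{-1}-e^{-p}$ has a positive lower bound on the range of $p$. For small $a_0$ we conclude that

$$ca\le\|\rho_1-\sigma(\tau)\|_{L^1}\le2\big\|\sqrt{\rho_1}-\sqrt{\sigma(\tau)}\big\|.$$

Finally, interpolation between $L^2$ and $H^1$ gives $\|\sqrt{\rho_0}-1\|_{H^\alpha}\le Can^\alpha$. This stays bounded for $a=a_0\tau^{\alpha/4}$, which proves the last assertion. □

## References

[1] S. Agmon: *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton (1982).

[2] L. Ambrosio, N. Gigli, G. Savaré: *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel (2005).

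[3] J.-D. Benamou, Y. Brenier: *A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem*, Numer. Math. 84/3 (2000) 375–393.

[4] P. M. Bleher, J. L. Lebowitz, E. R. Speer: *Existence and positivity of solutions of a fourth-order nonlinear PDE describing interface fluctuations*, Comm. Pure Appl. Math. 47/7 (1994) 923–942.

[5] M. Bukal, E. Emmrich, A. Jüngel: *Entropy-stable and entropy-dissipative approximations of a fourth-order quantum diffusion equation*, Numer. Math. 127/2 (2014) 365–396.

[6] G. Carlier, J.-D. Benamou, D. Matthes: *Wasserstein gradient flow of the Fisher information from a non-smooth convex minimization viewpoint*, J. Convex Analysis 31/2 (2024) 359–378.

[7] J. A. Carrillo, D. Slepčev: *Example of a displacement convex functional of first order*, Calc. Var. Partial Diff. Equations 36/4 (2009) 547–564.

[8] D. Cordero-Erausquin: *Sur le transport de mesures périodiques*, C. R. Acad. Sci. Paris Sér. I Math. 329/3 (1999) 199–202.

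[9] K. Craig: *Nonconvex gradient flow in the Wasserstein metric and applications to constrained nonlocal interactions*, Proc. London Math. Soc. 114/1 (2017) 60–102.

[10] B. Derrida, J. L. Lebowitz, E. R. Speer, H. Spohn: *Fluctuations of a stationary nonequilibrium interface*, Phys. Rev. Letters 67/2 (1991) 165–168.

[11] L. C. Evans, R. F. Gariepy: *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton (1992).

[12] J. Fischer: *Uniqueness of solutions of the Derrida-Lebowitz-Speer-Spohn equation and quantum drift-diffusion models*, Comm. Partial Diff. Equations 38/11 (2013) 2004–2047.

[13] U. Gianazza, G. Savaré, G. Toscani: *The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation*, Arch. Ration. Mech. Anal. 194/1 (2009) 133–220.

[14] D. Gilbarg, N. S. Trudinger: *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin (2001).

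[15] R. Jordan, D. Kinderlehrer, F. Otto: *The variational formulation of the Fokker-Planck equation*, SIAM J. Math. Analysis 29/1 (1998) 1–17.

[16] A. Jüngel, D. Matthes: *An algorithmic construction of entropies in higher-order nonlinear PDEs*, Nonlinearity 19/3 (2006) 633–659.

[17] A. Jüngel, D. Matthes: *The Derrida-Lebowitz-Speer-Spohn equation: Existence, nonuniqueness, and decay rates of the solutions*, SIAM J. Math. Analysis 39/6 (2008) 1996–2015.

[18] A. Jüngel, R. Pinnau: *Global nonnegative solutions of a nonlinear fourth-order parabolic equation for quantum systems*, SIAM J. Math. Analysis 32/4 (2000) 760–777.

[19] A. Jüngel, I. Violet: *First-order entropies for the Derrida-Lebowitz-Speer-Spohn equation*, Discrete Contin. Dyn. Systems Ser. B 8/4 (2007) 861–877.

[20] N. N. Kuznetsov: *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys. 16/6 (1976) 105–119.

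[21] Y. Y. Li, L. Nirenberg: *Generalization of a well-known inequality*, in: *Contributions to Nonlinear Analysis*, Progr. Nonlinear Differential Equations Appl. 66, Birkhäuser, Basel (2006) 365–370.

[22] D. Matthes, H. Osberger: *A convergent Lagrangian discretization for a nonlinear fourth-order equation*, Found. Comput. Math. 17/1 (2017) 73–126.

[23] D. Matthes, G. Savaré, A. Schlichting: *Maximal monotonicity and contraction semigroup for the quantum drift-diffusion (Derrida-Lebowitz-Speer-Spohn) equation*, arXiv:2608.16792 (2026).

[24] R. J. McCann: *A convexity principle for interacting gases*, Adv. Math. 128/1 (1997) 153–179.

[25] R. J. McCann: *Polar factorization of maps on Riemannian manifolds*, Geom. Funct. Analysis 11/3 (2001) 589–608.
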